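# On domains that guarantee a popular ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking is weakly popular if no other ranking is closer, in Kendall distance, to the rankings of more than half of the voters. It may fail to exist even when the majority graph is acyclic. We ask which sets of admissible votes guarantee its existence, and call them *popular domains*. We show that a domain is popular if and only if it is a Condorcet domain in which no four rankings are split two against two, in all three possible ways, by pairs of candidates. It suffices to test profiles of five voters, and a strongly popular ranking is then guaranteed as well.

Condorcet domains can be exponentially large, but the largest popular domain on $m$ candidates has between $(\frac1{32}-o(1))m^4$ and $(\frac1{16}+o(1))m^4$ rankings. Among Condorcet domains, the size remains polynomial even if a challenger needs any fixed fraction of the votes short of unanimity. Our main tool is a characterisation of Condorcet domains: they are exactly the domains on which every tournament can be replaced by a ranking that is at least as close to every admissible vote.

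*Keywords:* popular ranking, Condorcet domain, Kemeny consensus, majority rule, Ostrogorski's paradox

## 1. Introduction

The classical response to Condorcet's paradox is to restrict the rankings that voters may submit. On a *Condorcet domain*, such as the single-peaked domain, the majority graph of every profile is acyclic, so it can be sorted into a collective ranking.

That ranking can still lose a vote. Van Zuylen et al. [20] let voters compare whole rankings by their Kendall distance from their own, and showed that an acyclic majority graph does not ensure that any ranking survives all such comparisons. Kraiczy, Cseh and Manlove [11] call a surviving ranking *weakly popular* if a challenger needs a majority of all voters, and *strongly popular* if it only needs a majority of the non-abstaining voters.

Popularity therefore needs its own domain theory. Which sets of admissible rankings guarantee a popular ranking, however many voters submit each of them? And how much variety of opinion can such a set allow?

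### 1.1. Our contribution

Our main results are as follows.

1. A domain is a Condorcet domain if and only if every tournament can be replaced by a ranking without increasing its distance to any member of the domain (Theorem 3.1).
2. Consequently, for any fixed number of voters whose rankings form a Condorcet domain, popular rankings of either kind can be verified, and found if they exist, in polynomial time (Corollary 3.4).
3. A domain guarantees a weakly popular ranking if and only if it avoids two small configurations, the Condorcet triple and the *tetrahedron*. This is equivalent to guaranteeing one for five voters, to guaranteeing a strongly popular ranking, and to a min–max formula for the Kemeny rank (Theorem 4.4).
4. The largest such domain has $\Theta(m^4)$ rankings. We determine its size asymptotically up to a factor of two (Theorem 5.2).
5. For voting on $t$ independent binary issues, we characterise the domains that avoid Ostrogorski's paradox. The largest has exactly $\lfloor (t+2)^2/4\rfloor$ ballots (Theorems 4.3 and 5.1).
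6. Fix $c>0$. A Condorcet domain that always admits a ranking which no challenger beats with more than a $(1-c)$-fraction of the votes has polynomial size. The degree of the polynomial must grow as $c\to0$ (Theorem 6.3).

### 1.2. Related literature

Kraiczy et al. [11] prove that a topologically sorted ranking is popular if there are at most three voters, and weakly popular if three quarters of the voters support each of its comparisons. These conditions depend on the number of voters or on the multiplicities of the votes. They also show that finding a more popular ranking is NP-hard for six voters, and relate the case of four voters to Kemeny aggregation of three rankings, which is now known to be NP-hard [13].

The characterisation of Condorcet domains by forbidden triples goes back to Ward [21] and Sen [19]. The largest Condorcet domain has size $\Omega(2.234^m)$ [10] and at most exponential size [17]. Puppe and Slinko [16] showed that Condorcet domains closed under taking majority rankings have the structure of median graphs.

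The closest earlier results concern such graphs. Medians and majority winners coincide on cube-free median graphs [4], and voters on these graphs can be paired along shortest paths through a median [14]; see [7] for this pairing property. Median graphs are also retracts of hypercubes [3], which is the counterpart of Theorem 3.1 for closed domains that are connected by swaps of adjacent candidates. In our setting the domain need not be closed or connected, and the challenger may be any ranking. Passing to the closure does not help, since it can destroy popularity (Observation 4.5).

For binary issues, the defeat of the issue-wise majority is known as Ostrogorski's paradox, and the five-voter example that we use is the standard instance of the related paradox of Anscombe [1]. Laffond and Lainé [12] showed that *single-switch* domains avoid Ostrogorski's paradox, and that this condition is necessary for domains closed under negating ballots. Baharav et al. [2] extended the sufficiency to weighted issues and gave a recognition algorithm. A single-switch domain has at most $2t$ ballots. Our characterisation needs no closure assumption and allows quadratically many.

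The absence of tetrahedra is known in the theory of finite metrics as *weak compatibility* of splits, introduced by Bandelt and Dress [5]. A fractional form of Lemma 4.1 can be derived from their decomposition theory. We give a direct proof of the integral form.

### 1.3. Structure of the paper

Section 2 contains the definitions. Section 3 compares rankings with tournaments on Condorcet domains. We characterise popular domains in Section 4 and bound their size in Section 5. Section 6 treats supermajorities, and Section 7 lists open questions.

## 2. Preliminaries

### 2.1. Rankings, tournaments and binary issues

Let $C=\{1,\dots,m\}$ be the set of candidates, where $m\ge2$, and let $N=\binom m2$. A *tournament* $T$ orients every pair of candidates, and we write $a\succ_T b$ if it puts $a$ first. A *ranking* is a transitive tournament. The *Kendall distance* $K(S,T)$ is the number of pairs on which the tournaments $S$ and $T$ disagree. A *profile* lists the rankings of $n$ voters. The *Kemeny rank* of a ranking is the sum of its distances to the voters' rankings, and a *Kemeny consensus* minimises it.

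In a *binary election* on $t$ issues, ballots and outcomes are vectors in $\{\pm1\}^t$, and $K$ denotes the Hamming distance. A *majority outcome* is one with which at most half of the voters disagree on each issue. The majority outcomes are exactly the outcomes that minimise the total distance to the voters.

Every profile of rankings defines a binary election whose issues are the $N$ pairs and whose outcomes are all tournaments. A ranking is *topologically sorted* if it is a majority outcome of this election.

### 2.2. Popularity and domains

A voter with ballot $v$ *prefers* $y$ to $x$ if $K(v,y)<K(v,x)$, and *abstains* if the two distances are equal.

**Definition 2.1.** A ranking $\pi$ is *weakly popular* if no ranking is preferred to $\pi$ by more than half of the voters. It is *strongly popular* if there is no ranking $\sigma$ such that more voters prefer $\sigma$ to $\pi$ than prefer $\pi$ to $\sigma$. In a binary election the definitions are the same, with outcomes in place of rankings.

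Strong popularity implies weak popularity. Every weakly popular ranking is topologically sorted ([20, Lemma 2] and [11, Observation 3.2]).

A *domain* is a non-empty set of rankings, and a *binary domain* is a non-empty set of ballots. A profile is *over* a domain if every voter submits one of its members.

**Definition 2.2.** A domain is *popular* if every profile over it admits a weakly popular ranking. A binary domain is popular if every profile over it admits a weakly popular outcome.

A *Condorcet triple* consists of three rankings that order some three candidates as $abc$, $bca$ and $cab$. A *Condorcet domain* is a domain without a Condorcet triple.

**Definition 2.3.** Four ballots $x_0,x_1,x_2,x_3$ form a *tetrahedron* if there are issues $p_1,p_2,p_3$ such that, on $p_i$, ballot $x_i$ agrees with $x_0$ and the other two ballots disagree with $x_0$. For rankings, the issues are pairs of candidates.

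In other words, all three ways of splitting the four ballots two against two occur. Figure 1 shows an example. The brackets only serve readability.

$$
\begin{aligned}
\pi_0&=[1,2],[3,4],[5,6] &\qquad \pi_1&=[1,2],[4,3],[6,5]\\
\pi_2&=[2,1],[3,4],[6,5] &\qquad \pi_3&=[2,1],[4,3],[5,6]
\end{aligned}
$$

*Figure 1: A tetrahedron with $p_1=\{1,2\}$, $p_2=\{3,4\}$ and $p_3=\{5,6\}$.*

Two issues *cross* in a domain if all four combinations of answers to them occur. In a tetrahedron, any two of $p_1,p_2,p_3$ cross.

## 3. Rankings and tournaments on Condorcet domains

A majority might agree on a set of pairs that it would like to reverse, and yet be unable to propose the result because it is not transitive. In this section we show that on a Condorcet domain this obstacle never matters.

### 3.1. A characterisation of Condorcet domains

Given a domain $D$, we say that a tournament $T'$ is *no worse* than a tournament $T$ if $K(\pi,T')\le K(\pi,T)$ for all $\pi\in D$.

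**Theorem 3.1.** *A domain $D$ is a Condorcet domain if and only if for every tournament $T$ there is a ranking that is no worse than $T$. In that case, such a ranking can be computed in time polynomial in $|D|$ and $m$.*

*Proof.* Suppose that $D$ contains a Condorcet triple, and let $T$ be the majority tournament of these three rankings. Then $T$ is the unique tournament with minimum total distance to them, and it contains a directed triangle. Every ranking is therefore farther than $T$ from at least one of the three.

Now let $D$ be a Condorcet domain. Given a ranking $\sigma$ and a tournament $T\ne\sigma$, we will construct a ranking $\sigma'$ and a tournament $T'$ such that
$$T'\text{ is no worse than }T\qquad\text{and}\qquad K(\sigma',T')<K(\sigma,T).\tag{1}$$
Starting from an arbitrary $\sigma$, at most $N$ repetitions make the tournament equal to the ranking, which proves the theorem.

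Choose a pair $p$ on which $\sigma$ and $T$ disagree. Let $A$ be the set of rankings in $D$ that agree with $T$ on $p$. If $A=\emptyset$, we obtain (1) by reversing $p$ in $T$ and keeping $\sigma$. So assume that $A\neq\emptyset$.

Call a pair *rejected* if every ranking in $A$ disagrees with $\sigma$ on it. The pair $p$ is rejected. Among all rejected pairs, choose $\{a,b\}$, with $a\succ_\sigma b$, so that the set $Z$ of candidates between $a$ and $b$ in $\sigma$ is smallest.

**Claim 3.2.** *If $z\in Z$, then no $\pi\in D$ satisfies $a\succ_\pi z\succ_\pi b$.*

*Proof.* By the choice of $\{a,b\}$, neither $\{a,z\}$ nor $\{z,b\}$ is rejected. So some ranking in $A$ puts $a$ before $z$, and some ranking in $A$ puts $z$ before $b$. Both put $b$ before $a$, so they order the three candidates as $baz$ and $zba$, respectively. The order $azb$ would complete a Condorcet triple. ∎

We change $T$ in two steps. First, if $b\succ_T a$, let $T_1=T$. Otherwise $\{a,b\}\ne p$, and we obtain $T_1$ from $T$ by reversing both $p$ and $\{a,b\}$. The distance to a ranking in $A$ then rises by one on $p$ and falls by one on $\{a,b\}$. The distance to a ranking in $D\setminus A$ falls by one on $p$ and rises by at most one on $\{a,b\}$. In either case $T_1$ is no worse than $T$, we have $b\succ_{T_1}a$, and $K(\sigma,T_1)=K(\sigma,T)$.

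Second, for every $z\in Z$ with $a\succ_{T_1}z$ and $z\succ_{T_1}b$, we reverse both of these pairs. Call the result $T'$. By Claim 3.2, each ranking in $D$ disagrees with $T_1$ on at least one of the two pairs. Hence $T'$ is no worse than $T_1$.

Finally, let $\sigma'$ be obtained from $\sigma$ by exchanging $a$ and $b$. This reverses exactly the pair $\{a,b\}$ and the pairs $\{a,z\}$, $\{z,b\}$ with $z\in Z$. We compare $K(\sigma',T')$ with $K(\sigma,T_1)$.

- On $\{a,b\}$, one disagreement disappears.
- For $z\in Z$, suppose that $\sigma$ and $T_1$ disagree on $0$, $1$ or $2$ of the pairs $\{a,z\}$, $\{z,b\}$. Then $\sigma'$ and $T'$ disagree on $0$, $1$ or $0$ of them, respectively.
- On all other pairs, nothing changes.

This establishes (1). □

The ranking may have to lie outside the domain. For $D=\{123,321\}$ and the cycle $1\succ_T2\succ_T3\succ_T1$, the ranking $213$ is no worse than $T$, but neither member of $D$ is.

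### 3.2. Consequences for popularity

**Corollary 3.3.** *Let $P$ be a profile over a Condorcet domain.*

*(a) $P$ admits a topologically sorted ranking.*

*(b) A ranking is weakly (strongly) popular if and only if it is a weakly (strongly) popular outcome of the binary election defined by $P$.*

*(c) If that election has a weakly (strongly) popular outcome, then $P$ has a weakly (strongly) popular ranking.*

*Proof.* Let $\sigma$ be a ranking that is no worse than a tournament $T$. If $T$ is a majority outcome, then $\sigma$ also minimises the total distance, which gives the well-known fact (a). If $T$ beats a ranking $\pi$ in either sense, then so does $\sigma$, which gives (b). Any outcome that beats $\sigma$ also beats $T$, which gives (c). □

Kraiczy et al. [11] study three problems on a profile of $k$ voters and a ranking $\pi$. The problems $k$-WURV and $k$-SURV ask whether $\pi$ fails to be weakly or strongly popular, respectively. The problem $k$-ALL-CLOSER-RANKING asks whether some ranking is preferred to $\pi$ by all voters.

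**Corollary 3.4.** *Fix $k$. For profiles of $k$ voters without a Condorcet triple, these three problems and their search versions are solvable in polynomial time. So is the problem of finding a weakly or strongly popular ranking or reporting that none exists.*

*Proof.* Each tournament has a vector of distances to the voters, which lies in $\{0,\dots,N\}^k$. Orienting one pair at a time, dynamic programming computes all attainable vectors, with a tournament for each. The result of a vote between two tournaments depends only on their vectors. So all the problems can be solved for tournaments by comparing polynomially many vectors. Theorem 3.1 and Corollary 3.3 convert the answers to rankings. □

Three voters have an acyclic majority graph exactly when they do not form a Condorcet triple. Corollary 3.4 thus extends [11, Theorem 4.11] from three voters to any fixed number.

## 4. Characterising popular domains

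We first treat binary elections and then use Section 3 to return to rankings.

### 4.1. Pairing the voters

A *pairing* partitions an even number of voters into couples. Its *weight* is the sum of the distances between partners. We identify voters with their ballots. An outcome $z$ lies *between* $u$ and $u'$ if there is no issue on which both disagree with $z$. This is equivalent to $K(u,z)+K(u',z)=K(u,u')$.

**Lemma 4.1.** *Consider an even number of voters whose ballots contain no tetrahedron. Then every majority outcome lies between the partners of every couple in every pairing of maximum weight.*

*Proof.* Suppose that the partners $u,u'$ both disagree with the majority outcome $z$ on some issue. At most half of the voters disagree with $z$ there, so some other partners $v,v'$ both agree with it.

Let $\alpha$, $\beta$ and $\gamma$ count the issues that split these four voters as $uu'|vv'$, $uv|u'v'$ and $uv'|u'v$, respectively. Let $s$ count the issues that split them one against three. We have $\alpha>0$. Since there is no tetrahedron, $\beta=0$ or $\gamma=0$, and by symmetry we may assume that $\beta=0$. Then
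$$K(u,v)+K(u',v')=s+2\alpha+2\gamma>s+2\gamma=K(u,u')+K(v,v').$$
Exchanging partners increases the weight, a contradiction. □

**Lemma 4.2.** *If $z$ lies between the partners of every couple in some pairing, then $z$ is strongly popular.*

*Proof.* For any outcome $y$ and any couple $u,u'$, we have
$$K(u,y)+K(u',y)\ge K(u,u')=K(u,z)+K(u',z).$$
So each voter who prefers $y$ to $z$ has a partner who prefers $z$ to $y$. □

**Theorem 4.3.** *The following are equivalent for a binary domain $B$.*

*(i) $B$ is popular.*

*(ii) Every profile of five voters over $B$ admits a weakly popular outcome.*

*(iii) $B$ contains no tetrahedron.*

*(iv) In every profile over $B$, every majority outcome is strongly popular.*

*Proof.* Clearly (iv) implies (i), and (i) implies (ii). Duplicating all voters changes neither the majority outcomes nor popularity, so (iii) implies (iv) by Lemmas 4.1 and 4.2.

To show that (ii) implies (iii), take a tetrahedron and consider the profile $(x_0,x_0,x_1,x_2,x_3)$. Let $z$ be any outcome. If $z$ disagrees with $x_0$ on some $p_i$, then the three voters $x_0,x_0,x_i$ prefer to reverse $z$ on $p_i$. Otherwise each of $x_1,x_2,x_3$ disagrees with $z$ on two of $p_1,p_2,p_3$, so these three voters prefer to reverse $z$ on all three issues. Hence no outcome is weakly popular. □

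### 4.2. Five voters suffice

**Theorem 4.4.** *The following are equivalent for a domain $D$ of rankings.*

*(i) $D$ is popular.*

*(ii) Every profile of five voters over $D$ admits a weakly popular ranking.*

*(iii) $D$ contains neither a Condorcet triple nor a tetrahedron.*

*(iv) Every profile over $D$ admits a topologically sorted ranking, and every such ranking is strongly popular.*

*(v) In every profile over $D$ with an even number of voters, the minimum Kemeny rank equals the maximum weight of a pairing.*

*Proof.* Clearly (iv) implies (i), and (i) implies (ii).

Assume (ii). If $D$ contains a Condorcet triple, give its rankings multiplicities $2$, $2$ and $1$. The majority graph then has a directed triangle, so no ranking is topologically sorted, and none is weakly popular. Thus $D$ is a Condorcet domain. By Corollary 3.3(b), the binary election of every five-voter profile over $D$ has a weakly popular outcome. Theorem 4.3 now excludes tetrahedra, so (iii) holds.

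Assume (iii). Then (iv) follows from Corollary 3.3(a) and Theorem 4.3. For an even number of voters, Lemma 4.1 shows that the Kemeny rank of a topologically sorted ranking equals the maximum weight of a pairing. Such a ranking is a Kemeny consensus, so (v) holds.

Finally, assume (v) and take any profile over $D$. By duplicating the voters we may assume that their number is even. Let $\pi$ be a Kemeny consensus, and fix a pairing of maximum weight. The inequalities $K(u,\pi)+K(u',\pi)\ge K(u,u')$, summed over the couples, hold with equality. So each of them is an equality, and Lemma 4.2 gives (i). □

Condition (iii) can be tested in time polynomial in $|D|$ and $m$. The number five in (ii) is best possible. On a Condorcet domain every profile of at most four voters has a popular ranking [11, Lemmas 4.5, 4.6 and 4.9], while Figure 1 shows a Condorcet domain that is not popular.

### 4.3. Examples

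Every Condorcet domain can be enlarged to one that contains the majority ranking of each of its profiles with an odd number of voters [16]. Popular domains behave differently.

**Observation 4.5.** *There are a popular domain $D$ and a three-voter profile over $D$ whose majority ranking cannot be added to $D$ without destroying popularity.*

*Proof.* Let $D$ consist of the six rankings obtained from $\pi_0$ in Figure 1 by reversing one or two of its blocks. Every three candidates include a pair on which $D$ is unanimous, so $D$ is a Condorcet domain. A tetrahedron would have to use the three blocks as its issues. It would therefore consist of all four rankings with an even number of reversed blocks, or of all four with an odd number. Neither set lies in $D$, so $D$ is popular.

The three rankings with one reversed block have majority ranking $\pi_0$. Adding it to $D$ creates the tetrahedron of Figure 1. □

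**Corollary 4.6.** *Every single-crossing domain is popular. The domain of all rankings that are single-peaked on a given axis is popular if and only if $m\le5$.*

*Proof.* Both are Condorcet domains. A single-crossing domain can be listed so that each pair changes its order at most once. Two pairs then show at most three combinations, so they do not cross, and there is no tetrahedron.

In a ranking that is single-peaked on the axis $1,\dots,m$, the middle one of any three candidates is never the last of them. Take pairs $i<j$ and $i'<j'$ with $i\le i'$ and $j\le j'$. Then $j'\succ i'$ implies $j'\succ i$, which in turn implies $j\succ i$. So these pairs do not cross. Crossing pairs are therefore strictly nested on the axis, and a tetrahedron needs six candidates.

Conversely, the rankings of Figure 1 are single-peaked on the axis $5,3,1,2,4,6$. Further candidates can be appended to the axis and, in the same order, to all four rankings. □

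## 5. The size of popular domains

We use the following theorem of Frankl [8]: if $B\subseteq\{\pm1\}^t$ has more than $\lfloor t^2/4\rfloor+t+1$ elements, then $B$ shows at least seven of the eight possible patterns on some three issues.

**Theorem 5.1.** *The largest popular binary domain on $t$ issues has exactly $\lfloor(t+2)^2/4\rfloor$ ballots.*

*Proof.* The eight patterns on three issues fall into two tetrahedra, according to the product of their entries. Any seven patterns include one of these. The upper bound follows from Theorem 4.3 and Frankl's theorem, as $\lfloor t^2/4\rfloor+t+1=\lfloor(t+2)^2/4\rfloor$.

For the lower bound, divide the issues into two lists of lengths $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$. Admit every ballot that equals $+1$ exactly on a prefix of each list. Among any three issues, two belong to the same list, and these do not cross. So there is no tetrahedron. The number of ballots is $(\lfloor t/2\rfloor+1)(\lceil t/2\rceil+1)=\lfloor(t+2)^2/4\rfloor$. □

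For rankings, the two lists must also be compatible with transitivity. Letting them act on two disjoint halves of the candidates gives only about $m^4/64$ rankings. The next construction doubles this number by moving the boundary between the two parts.

**Theorem 5.2.** *Let $f(m)$ be the maximum size of a popular domain on $m$ candidates. Then*
$$\frac{m^4}{32}-O(m^3)\ \le\ f(m)\ \le\ \left\lfloor\frac{(N+2)^2}{4}\right\rfloor\le\frac{m^4}{16}+O(m^3).$$

*Proof.* A popular domain has no tetrahedron, so Theorems 4.3 and 5.1 with $t=N$ give the upper bound.

For the lower bound, let $m\ge4$ and write pairs as $ab$ with $a<b$. Colour $ab$ *red* if $a+b\le m+1$, and *blue* otherwise.

- List the red pairs by increasing $b$, breaking ties by increasing $a$.
- List the blue pairs by decreasing $a$, breaking ties by decreasing $b$.

For each red pair $ab$ and each blue pair $cd$ with $b<c$, form a tournament from the ranking $1,2,\dots,m$. Reverse all red pairs up to and including $ab$, and all blue pairs up to and including $cd$. Let $D$ be the set of these tournaments, which are pairwise distinct.

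**Claim 5.3.** *$D$ is a popular domain.*

*Proof.* In each member of $D$, the reversed red pairs lie in $\{1,\dots,b\}$ and the reversed blue pairs lie in $\{c,\dots,m\}$. So a reversed red pair never shares a candidate with a reversed blue pair.

Take candidates $i<j<k$. Since $i+j<i+k<j+k$, there are four possible colourings of their pairs. The orders of the two lists leave only the following possibilities.

| Colours of $ij,ik,jk$ | Possible sets of reversed pairs | Resulting orders | Never occurs |
|---|---|---|---|
| red, red, red | $\emptyset,\{ij\},\{ij,ik\},\{ij,ik,jk\}$ | $ijk,\ jik,\ jki,\ kji$ | $j$ last |
| red, red, blue | $\emptyset,\{ij\},\{ij,ik\},\{jk\}$ | $ijk,\ jik,\ jki,\ ikj$ | $k$ first |
| red, blue, blue | $\emptyset,\{ij\},\{jk\},\{jk,ik\}$ | $ijk,\ jik,\ ikj,\ kij$ | $i$ last |
| blue, blue, blue | $\emptyset,\{jk\},\{jk,ik\},\{jk,ik,ij\}$ | $ijk,\ ikj,\ kij,\ kji$ | $j$ first |

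No directed triangle appears, so every member of $D$ is a ranking. In a Condorcet triple each of the three candidates takes each position, so the last column shows that $D$ is a Condorcet domain. Among any three pairs, two have the same colour, and these do not cross. Hence $D$ has no tetrahedron, and Theorem 4.4 applies. ∎

It remains to count. Put $s(b)=\min(b-1,m-b)$. There are $\min(b-1,m+1-b)\ge s(b)$ red pairs with larger element $b$, and exactly $s(c)$ blue pairs with smaller element $c$. As $\sum_b s(b)=\lfloor(m-1)^2/4\rfloor$, we obtain
$$|D|\ge\sum_{b<c}s(b)s(c)=\frac12\left(\left\lfloor\frac{(m-1)^2}{4}\right\rfloor^2-\sum_b s(b)^2\right)=\frac{m^4}{32}-O(m^3).\qquad\square$$

## 6. Supermajorities

One may hope to recover exponentially large domains by making the challenger's task harder. For $0<c\le\frac12$, call a ranking $\pi$ *$c$-popular* if, for every ranking $\sigma$, at least $cn$ voters prefer $\pi$ to $\sigma$ or abstain. This is a lenient reading of a notion considered in [11, Section 4.1], and $c=\frac12$ gives weak popularity. A domain is *$c$-popular* if every profile over it admits a $c$-popular ranking.

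We first need binary elections in which every outcome loses almost unanimously.

**Lemma 6.1.** *For every $n\ge4$ there is a binary election with $n$ voters in which, for every outcome $x$, some outcome is preferred to $x$ by at least $n-3$ voters.*

*Proof.* Call a set $G\subseteq\{\pm1\}^n$ *full* if it contains $g$ or $-g$ for every $g\in\{\pm1\}^n$.

**Claim 6.2.** *If $G$ is full, then some non-negative integer combination of its vectors is positive in at least $n-3$ coordinates.*

*Proof.* By linear programming duality, for any real matrix $M$, either $M\lambda>0$ for some $\lambda\ge0$, or $w^{\mathsf T}M\le0$ for some non-zero $w\ge0$. In the first case $\lambda$ can be chosen rational, and hence integral.

Suppose that the claim fails. For every set $R$ of three coordinates, apply this alternative to the coordinates outside $R$. We obtain a non-zero vector $w^R\ge0$ that vanishes on $R$ and satisfies $\langle w^R,g\rangle\le0$ for all $g\in G$. Let $w$ be one of these vectors, and number the coordinates so that $w_1\ge w_2\ge\dots\ge w_n$. Put $w'=w^{\{1,2,3\}}$, and choose $j\ge4$ with $w'_j>0$.

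We construct a sign vector $g$. For $i\ge4$ with $i\ne j$, choose each $g_i$ against the sign of the running sum of the terms $w_ig_i$. The total of these terms then has absolute value at most $w_3$. Next choose $g_j$ so that $\sum_{i\ge4}w'_ig_i\ne0$. Negating all signs chosen so far if necessary, we may assume that this sum is positive. Finally, set $g_1=g_2=g_3=-1$. Then $\langle w',g\rangle>0$, and
$$\langle w,g\rangle\le-(w_1+w_2+w_3)+w_3+w_j\le-w_1<0.$$
So neither $g$ nor $-g$ belongs to $G$, a contradiction. ∎

Fix one such combination for each of the finitely many full sets, and let $q$ bound all their coefficients. For each $g\in\{\pm1\}^n$, create $2q$ issues on which voter $i$ votes $g_i$.

Let $x$ be an outcome. Reversing $x$ on an issue $p$ created for $g$ decreases the vector of the voters' distances by $-x_pg$. At least $q$ of the issues created for $g$ have the same value $x_p$. Hence the vectors that arise in this way from at least $q$ issues form a full set. Reversing as many issues of each kind as Claim 6.2 prescribes gives the required outcome. □

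**Theorem 6.3.**

*(a) For every $0<c\le\frac12$ there is a constant $t=t(c)$ such that every $c$-popular Condorcet domain on $m$ candidates has at most $m^{2t}$ rankings.*

*(b) For every fixed integer $k\ge1$, there are $\frac1{k+1}$-popular Condorcet domains with $\Omega(m^{2k})$ rankings.*

*Proof.* (a) Choose $n>3/c$, and let $t$ be the number of issues in the election of Lemma 6.1. Suppose that a Condorcet domain $D$ has more than $m^{2t}\ge\sum_{i<t}\binom Ni$ rankings. By the Sauer–Shelah lemma [18], $D$ shows all $2^t$ patterns on some $t$ pairs. Choose $n$ rankings from $D$ that reproduce the election of Lemma 6.1 on these pairs.

Let $\pi$ be any ranking. By changing $\pi$ only on these $t$ pairs, we obtain a tournament that at least $n-3$ voters prefer to $\pi$. By Theorem 3.1, they also prefer some ranking to $\pi$. As $3<cn$, the ranking $\pi$ is not $c$-popular.

(b) Form $k$ blocks of $\lfloor m/k\rfloor$ candidates, and put $L=\binom{\lfloor m/k\rfloor}{2}$. In each block, fix a sequence of $L$ swaps of adjacent candidates that turns an initial order into its reverse. A ranking in $D$ lists the blocks in a fixed order, each at some stage of its sequence, followed by the remaining candidates in a fixed order.

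Each block is single-crossing, and any three candidates not in a common block include a unanimous pair. So $D$ is a Condorcet domain. It can be identified with the grid $\{0,\dots,L\}^k$ under the $\ell_1$ distance, and $|D|=\Omega(m^{2k})$.

For an arbitrary ranking $\sigma$, let $y_i$ count the pairs in block $i$ on which $\sigma$ disagrees with the initial order. Then $K(v,\sigma)\ge\|v-y\|_1$ for all $v\in D$. It therefore suffices to consider challengers $y$ in the grid.

We use Greenberg's theorem [9]: if $n$ voters have continuous quasiconcave utilities on a non-empty compact convex subset of $\mathbb R^k$, then there is a point to which no point is strictly preferred by more than $kn/(k+1)$ voters. Let $x^*\in[0,L]^k$ be such a point for the utilities $-\|v-\cdot\|_1$. Obtain $x$ by rounding each coordinate of $x^*$ down.

For a grid point $y$ and a sufficiently small $\varepsilon>0$, the point $y^*=x^*+\varepsilon(y-x)$ lies in $[0,L]^k$. Moreover, for every voter $v$ and coordinate $i$,
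$$|y^*_i-v_i|-|x^*_i-v_i|\le\varepsilon\bigl(|y_i-v_i|-|x_i-v_i|\bigr).$$
If $x_i^*$ is an integer, this follows from convexity. Otherwise, let $s$ be the sign of $x^*_i-v_i$. The left-hand side is then $\varepsilon s(y_i-x_i)$, and $s(x_i-v_i)=|x_i-v_i|$ because $v_i$ is an integer, so the inequality again holds.

Thus every voter who prefers $y$ to $x$ also prefers $y^*$ to $x^*$. There are at most $kn/(k+1)$ such voters, so $x$ is $\frac1{k+1}$-popular. □

## 7. Summary and open questions

We determined the domains on which a popular ranking always exists. The answer is the same for weak and strong popularity, and every failure is witnessed by five voters. The guarantee reduces the maximum size of a domain from exponential to $\Theta(m^4)$. Within Condorcet domains, no fixed supermajority requirement short of unanimity restores exponential size.

We leave the following questions open.

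1. Determine the leading constant of $f(m)$. Our two bounds differ by a factor of two.
2. Does Theorem 6.3(a) hold for domains that contain Condorcet triples? For $c=\frac12$ it does, by Theorem 5.2, but for smaller $c$ our proof needs Theorem 3.1.
3. Determine how the best exponent in Theorem 6.3(a) depends on $c$. Part (b) shows that it is $\Omega(1/c)$, and we have no matching upper bound.
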